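# A SECOND-ORDER LAW OF LARGE NUMBERS FOR SAMPLE AVERAGE APPROXIMATIONS OF VARIATIONAL INEQUALITY CONSTRAINTS WITH NONSMOOTH INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationarity conditions for programs with a stochastic variational inequality constraint contain the derivative of a solution mapping. We find the limit of this derivative under sample average approximation (SAA) when the expectation is $C^1$ but the integrand may be discontinuous. The integrand can be any locally integrably bounded operator that becomes locally maximal monotone after an integrable multiple of the identity is added. After integration over the right-hand side, the SAA solutions and their derivatives converge almost surely to an explicit measure. In the limit, the SAA problem behaves as if it had a random set of extra linear constraints, whose law is determinantal in the monotone case. Near a nondegenerate KKT point, and in the same averaged sense, this gives a necessary and sufficient condition for the consistency of SAA derivatives and for the absence of spurious local Pareto solutions with smooth objectives. For weakly convex minimization it determines, on average over linear perturbations, which saddle points produce SAA local minimizers.

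*Mathematics Subject Classification.* Primary: 90C15, 90C29; Secondary: 49J53, 60F15.

*Key words and phrases.* Sample average approximation, variational inequalities, coderivatives, multiobjective programming, determinantal point processes.

## 1. Introduction

This paper is motivated by the multiobjective program

$$
\begin{aligned}
\min\quad&\mathbb E[\phi(x,y,\xi)]\\
\text{s.t.}\quad&u\in\mathbb E[F(y,\xi)]+\mathcal N_{\Gamma(v)}(y),\qquad (u,v)=w_0+b(x),\qquad x\in C,
\end{aligned}\tag{P}
$$

where
$$\Gamma(v)=\{y\in\mathbb R^m:\ \mathbb E[g_i(y,\xi)]+v_i\le0\ (i\le q),\quad \mathbb E[g_i(y,\xi)]+v_i=0\ (q<i\le p)\}.$$
Here $\phi=(\phi_1,\dots,\phi_l)$ and $b$ are $C^1$, and $C\subset\mathbb R^n$ is open. The function $g_i(\cdot,\xi)$ is convex for $i\le q$ and affine for $i>q$. The vector $w_0$ is a canonical perturbation. Replacing each expectation by the mean over an iid sample $\xi^1,\dots,\xi^N$ gives the problem (SAA-P).

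In many models the expectations are smooth although the integrands are not. A firm's expected shortage cost and a limit on its expected excess loss are both built from $\max\{\cdot,0\}$, and both become smooth after integration against a regular density. The true equilibrium then depends smoothly on $x$, while the sampled one has many kinks.

Pang, Meng and Wang [12] study programs of this type, with a more general dependence on $x$ and Lipschitz objectives. They show that limits of SAA stationary points are stationary, assuming linear independence, strict complementarity, $F(\cdot,\xi)\in C^1$ and $g_i(\cdot,\xi)\in C^2$. Their main step, as in [19, 20], is the convergence of coderivatives. In these papers the random operator in the constraint is locally Lipschitz.

For nonsmooth integrands there is now a detailed first-order theory, including graphical convergence of subdifferentials [6], counterexamples to uniform laws [14] and Lipschitzian strong laws [15]. It does not determine the derivative of a solution mapping, which is a second-order object. Second-order information passes to sample averages for smooth losses [9]. Wang, Díaz and Jiang [18] show that it fails to do so in robust phase retrieval, and they ask for general conditions under which it passes for weakly convex problems.

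We determine the second-order limit without any piecewise structure or density assumption. Let $T_N$ be the sample average of a random hypomonotone operator $A(\cdot,\xi)$ whose mean $T$ is $C^1$. The Jacobian of $T$ splits as
$$\nabla T(z)=H_0(z)+\int aa^T\sigma_z(da).$$
Here $H_0$ is the mean of the pointwise Jacobians, and $\sigma_z$ is a measure on unit vectors that records the singular parts of the distributional derivatives. Theorem 3.1 shows that the derivatives of $T_N^{-1}$ are asymptotically those of the linear system with matrix $H_0$ and additional constraints with normals $a_1,\dots,a_k$. These normals have an explicit intensity. There are three consequences.

* In the monotone case with $\nabla T$ nonsingular, the SAA derivative has a determinantal limit law. For most right-hand sides, a random perturbation of any size much larger than $1/N$ suffices (Theorem 3.2).
* For weakly convex minimization, the limiting density of SAA local minimizers is positive exactly where the true Hessian is positive definite on the orthogonal complement of the support of $\sigma_z$ (Theorem 3.3). This answers the question of [18] on average over linear perturbations.
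* Near a nondegenerate KKT point of the constraint in (P), the averaged mass of spurious local Pareto solutions vanishes for all upper-level data if and only if the singular directions lie in the span of the active constraint gradients (Theorems 3.4 and 3.5).

All results are averaged over the perturbation or hold in measure with respect to it. They make no assertion about one prescribed perturbation, or about the null set of parameters where the SAA solution mapping is not differentiable.

The closest method is that of Areces, Duchi and Sommers [4]. They bound first-order residuals of randomly tilted monotone problems using the area formula and the fact that each term of a $d\times d$ determinant involves at most $d$ observations. We use both ideas. Determinant weights for interpolated observations go back to quantile regression [8], and the formula for the mean of a determinantal random inverse is known from randomized linear algebra [11]. We also use Alberti's rank-one theorem [1], a version of the mixed Hessian measures of [16] for monotone mappings (compare [2]), and the principle that weak convergence to an extreme point is strong [17].

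Section 2 collects the tools. Section 3 proves the limit theorem and its consequences, and Section 4 computes three examples.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, the operator norm, Lebesgue measure and total variation. Matrices carry the Frobenius inner product, with norm $|\cdot|_F$, and $\operatorname{sym}M=(M+M^T)/2$. The sign $\lesssim$ hides constants that do not depend on $N$ or on the operators involved.

Let $U\subset\mathbb R^d$ be open and convex. Denote by $\mathcal M(U)$ the monotone, outer semicontinuous mappings $U\rightrightarrows\mathbb R^d$ with nonempty compact convex values. They are locally bounded, and their fibres $A^{-1}(w)$ are convex. Such a mapping is *differentiable* at $z$ if $A(z)$ is a singleton and
$$A(z')\subset A(z)+\nabla A(z)(z'-z)+o(|z'-z|)\mathbb B,$$
where $\mathbb B$ is the closed unit ball.

**Proposition 1.** *Let $A\in\mathcal M(U)$.*

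(i) *$A$ is differentiable almost everywhere and has locally bounded variation. Its distributional derivative is $DA=\nabla A\,dz+D^sA$ with $D^sA$ singular. If $\bar B(z,2t)\subset U$, then*
$$|DA|(B(z,t))\lesssim t^{d-1}\operatorname{diam}A(B(z,2t)).\tag{1}$$

(ii) *$D^sA$ is concentrated on the set where $A$ is not differentiable, and $D^sA=aa^T|D^sA|$ for a Borel field of unit vectors $a$.*

*Proof.* Part (i) is in [10] and [2, Sections 3 and 5]. By (1), $|DA|$ has finite upper Lebesgue density at each point of differentiability, so $D^sA$ does not charge these points. Alberti's theorem [1] states that $dD^sA/d|D^sA|$ has rank one $|D^sA|$-almost everywhere, for any mapping of bounded variation. By monotonicity its symmetric part is positive semidefinite. A rank-one matrix of norm one with this property has the form $aa^T$. ∎

**Proposition 2.** (i) (Area formula [3]) *If $Q:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $h\ge0$ is Borel, then*
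$$\int h\,|\det\nabla Q|\,ds=\int\sum_{s\in Q^{-1}(w)}h(s)\,dw.$$

(ii) (Hoeffding [7]) *If $h(\xi^1,\dots,\xi^r)$ is integrable, then $N^{-r}\sum h(\xi^{k_1},\dots,\xi^{k_r})\to\mathbb Eh$ almost surely. The sum is over $r$-tuples of distinct indices at most $N$.*

A *list* is a tuple $\mathbf a=(a_1,\dots,a_k)$ of unit vectors, with $k\ge0$. The space of lists is the disjoint union of the powers of the unit sphere, and functions of lists are always assumed symmetric. For a finite measure $\sigma$ on the sphere put
$$\hat\sigma=\sum_{k\ge0}\frac{\sigma^{\otimes k}}{k!}.$$

Let $V=[a_1\cdots a_k]$, and let the columns of $Z$ be an orthonormal basis of $\mathbf a^\perp$. For a $d\times d$ matrix $M$ define
$$\Delta(M,\mathbf a)=\det(V^TV)\det(Z^TMZ),\qquad J(M,\mathbf a)=Z(Z^TMZ)^{-1}Z^T,$$
the latter when the inverse exists. Empty determinants equal one, and $J=0$ if $\mathbf a^\perp=\{0\}$. Thus $J(M,\mathbf a)h$ is the solution $y$ of $h\in My+\mathcal N_{\mathbf a^\perp}(y)$.

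Let $\mathcal D$ denote either $\det$, of degree $r=d$, or the adjugate $\operatorname{adj}$, of degree $r=d-1$. We write $\mathcal D(M_1,\dots,M_r)$ for the symmetric multilinear form with $\mathcal D(M,\dots,M)=\mathcal D(M)$.

**Lemma 2.1.** (i) *The quantity*
$$k!\binom rk\mathcal D(a_1a_1^T,\dots,a_ka_k^T,M,\dots,M),$$
*read as zero for $k>r$, equals $\Delta(M,\mathbf a)$ if $\mathcal D=\det$. It equals $\Delta(M,\mathbf a)J(M,\mathbf a)$ if $\mathcal D=\operatorname{adj}$ and $\operatorname{sym}M\succ0$. In particular,*
$$\int\Delta(M,\mathbf a)\,\hat\sigma(d\mathbf a)=\det\Big(M+\int aa^T\sigma(da)\Big).\tag{2}$$

(ii) *Let $\operatorname{sym}M\succeq I$, $P=J(M,\mathbf a)$ and $\gamma\in\mathbb R$. Then $|P|\le1$, $\langle Ph,MPh\rangle=\langle Ph,h\rangle$ for all $h$, and*
$$\Delta(M,\mathbf a)\det(I-\gamma P)=\Delta(M-\gamma I,\mathbf a).$$
*If this number is nonzero, then $P(I-\gamma P)^{-1}=J(M-\gamma I,\mathbf a)$.*

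*Proof.* The quantity in (i) is the coefficient of $t_1\cdots t_k$ in $\mathcal D(M+\sum t_ia_ia_i^T)$. This polynomial is affine in each $t_i$, so the coefficient is $\lim_{t\to\infty}t^{-k}\mathcal D(M_t)$, where $M_t=M+tVV^T$.

If the list is linearly dependent, both the limit and $\Delta$ vanish. Otherwise, take Schur complements in $\operatorname{span}\mathbf a\oplus\mathbf a^\perp$. This gives $t^{-k}\det M_t\to\Delta$, and $M_t^{-1}\to J$ when $\Delta\ne0$. Formula (2) follows by multilinearity. Part (ii) follows by substituting $P=Z(Z^TMZ)^{-1}Z^T$. ∎

Fix open balls $B,B'$ with $\bar B\subset B'$ and $\bar B'\subset U$, and put $\|A\|=\sup\{|w|:w\in A(B')\}$. For strongly monotone $A\in\mathcal M(U)$, the mapping
$$R_A=(A+\mathcal N_{\bar B})^{-1}:\mathbb R^d\to\bar B$$
is single-valued, monotone and Lipschitz. For Borel sets $E\subset B$ define
$$\rho_A(E)=|R_A^{-1}(E)|,\qquad\Lambda_A(E)=\int_{R_A^{-1}(E)}\nabla R_A(s)\,ds.$$
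The next lemma shows that these measures depend polynomially on $A$. We write $A^\varepsilon$ for a standard mollification.

**Lemma 2.2.** *Let $A_1,\dots,A_r\in\mathcal M(U)$ be strongly monotone. As $\varepsilon\to0$, the measures $\mathcal D(\nabla A_1^\varepsilon,\dots,\nabla A_r^\varepsilon)\,dz$ converge against $C_c(B)$ to a measure $\mu_{\mathcal D}(A_1,\dots,A_r)$ with the following properties.*

(i) *It is symmetric, and additive and positively homogeneous in each argument. Moreover, $\mu_{\det}(A,\dots,A)=\rho_A$ and $\mu_{\operatorname{adj}}(A,\dots,A)=\Lambda_A$.*

(ii) *It and its approximants have total variation $\lesssim\prod_i\|A_i\|$ on $B$.*

(iii) *Its absolutely continuous part has density $\mathcal D(\nabla A_1,\dots,\nabla A_r)$.*

*Proof.* First let all $A_i=A$. Each $A^\varepsilon$ is strongly monotone with the modulus of $A$. If $z_\varepsilon\to z$, then all cluster points of $A^\varepsilon(z_\varepsilon)$ lie in $A(z)$. Hence the equi-Lipschitz mappings $R_{A^\varepsilon}$ converge locally uniformly to $R_A$, and their derivatives converge weak* in $L^\infty$. For $\theta\in C_c(B)$, a change of variables gives
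$$\int\theta\det\nabla A^\varepsilon\,dz=\int\theta(R_{A^\varepsilon})\,ds,\qquad\int\theta\operatorname{adj}\nabla A^\varepsilon\,dz=\int\theta(R_{A^\varepsilon})\nabla R_{A^\varepsilon}\,ds.$$
The integrands on the right vanish for $|s|>\|A\|$. The limits are therefore $\int\theta\,d\rho_A$ and $\int\theta\,d\Lambda_A$.

Clearly $\rho_A(B)\lesssim\|A\|^d$. Inequality (1), applied to $R_A$ on the ball of radius $\|A\|$, gives $|\Lambda_A|(B)\lesssim\|A\|^{d-1}$. Both bounds also hold for $A^\varepsilon$.

The differentiability set of $A$ has full measure and is a countable union of sets on which $A$ is Lipschitz. On it $A$ is injective and $R_A\circ A$ is the identity. The area formula shows that $\rho_A$ and $\Lambda_A$ have densities $\det\nabla A$ and $\operatorname{adj}\nabla A$ there.

For different arguments, convergence and (iii) follow from the polarization identity
$$\mathcal D(M_1,\dots,M_r)=\frac1{r!}\sum_{\emptyset\ne S\subset\{1,\dots,r\}}(-1)^{r-\#S}\,\mathcal D\Big(\sum_{i\in S}M_i\Big).$$
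Multilinearity passes to the limit. For (ii), apply the identity to $A_i/\|A_i\|$. ∎

## 3. Asymptotic distribution of derivatives and stationary points

We first study the inclusion $w\in T_N(z)$ for a general random operator, and return to (P) in Section 3.5.

### 3.1. Singular directions of the SAA problem

Let $\xi$ have law $\mathbb P$ on a standard Borel space $\Theta$.

**Assumption 3.1.**

(A1) $A(\cdot,\xi)+c(\xi)I\in\mathcal M(U)$ for an integrable function $c\ge0$, and $A$ has a jointly Borel selection $\alpha(z,\xi)$.

(A2) On each compact subset of $U$, $A(\cdot,\xi)$ is bounded by an integrable function of $\xi$.

(A3) $\mathbb E[A(z,\xi)]=\{T(z)\}$, where $T$ is continuously differentiable.

Condition (A1) allows discontinuous monotone mappings, Lipschitz mappings, subdifferentials of weakly convex functions, and their sums. Put
$$T_N=\frac1N\sum_{k=1}^NA(\cdot,\xi^k),\qquad H=\nabla T,\qquad\tilde A=A+(1+c)I,$$
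$$\gamma=1+\mathbb Ec,\qquad\gamma_N=1+\frac1N\sum_{k=1}^Nc(\xi^k).$$
Almost surely $\gamma_N\to\gamma$ and $T_N\to T$ locally uniformly. To see the latter, apply the strong law on a countable dense set. Every cluster point of the locally bounded graphs of $T_N+\gamma_NI$ is then monotonically related to the graph of the continuous mapping $T+\gamma I$, and so belongs to it.

Call $\xi$ *singular at $z$* if $A(\cdot,\xi)$ is not differentiable at $z$. This is a Borel condition on $(z,\xi)$, since differentiability can be tested on the values of $\alpha$ at rational points. The polar decomposition of $D^sA(dz,\xi)\,\mathbb P(d\xi)$ gives a jointly Borel version $a(z,\xi)$ of the direction in Proposition 1.

The $z$-marginal of $|D^sA|(dz,\xi)\,\mathbb P(d\xi)$ is at most $\mathbb E[\operatorname{tr}D\tilde A]=\operatorname{tr}(H+\gamma I)\,dz$. We can therefore disintegrate:
$$|D^sA|(dz,\xi)\,\mathbb P(d\xi)=\tilde\sigma_z(d\xi)\,dz.$$
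The measure $\tilde\sigma_z$ is concentrated on the $\xi$ that are singular at $z$. Let $\sigma_z$ be its image under $a(z,\cdot)$. Taking expectations of $DA$ gives, almost everywhere,
$$H=H_0+H_s,\qquad H_0(z)=\mathbb E[\nabla A(z,\xi)],\qquad H_s(z)=\int aa^T\sigma_z(da).\tag{3}$$
On the exceptional null set we put $\sigma_z=0$ and $H_0=H$. Then $\tilde H=H_0+\gamma I$ is locally bounded and $\operatorname{sym}\tilde H\succeq I$.

Let $\mathbf a_N(z)$ be the list of the vectors $a(z,\xi^k)$ for those $k\le N$ with $\xi^k$ singular at $z$. Fix $B,B'$ as in Section 2, and write $R_N,\rho_N,\Lambda_N$ for the objects associated there with $T_N+\gamma_NI$. The mapping $R_N$ is 1-Lipschitz.

**Proposition 3.** *Suppose that Assumption 3.1 holds, and let $h(z,\mathbf a)$ be bounded and Borel. Almost surely,*
$$\int_Bh(z,\mathbf a_N(z))\,d\rho_N\to\int_B\!\int h(z,\mathbf a)\,\Delta(\tilde H,\mathbf a)\,\hat\sigma_z(d\mathbf a)\,dz,$$
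$$\int_Bh(z,\mathbf a_N(z))\,d\Lambda_N\to\int_B\!\int h(z,\mathbf a)\,J(\tilde H,\mathbf a)\,\Delta(\tilde H,\mathbf a)\,\hat\sigma_z(d\mathbf a)\,dz.$$

*Proof.* *Step 1: expansion.* Put $\tilde A_k=\tilde A(\cdot,\xi^k)$ and $L_k=1+\|\tilde A_k\|+\|A(\cdot,\xi^k)\|$. By Lemma 2.2, each of $\rho_N$ and $\Lambda_N$ has the form
$$N^{-r}\sum_{\mathbf k\in\{1,\dots,N\}^r}\mu_{\mathbf k},\qquad\mu_{\mathbf k}=\mu_{\mathcal D}(\tilde A_{k_1},\dots,\tilde A_{k_r}).\tag{4}$$
The terms with a repeated index have total variation
$$\lesssim\Big(N^{-2}\sum_kL_k^2\Big)\Big(N^{-1}\sum_kL_k\Big)^{r-2}.\tag{5}$$
This tends to zero almost surely, because integrability gives $\max_{k\le N}L_k/N\to0$.

*Step 2: one term with distinct indices.* On $B\times\Theta^r$ consider the finite measure
$$\mathfrak M=\mu_{\mathcal D}\big(\tilde A(\cdot,\xi_1),\dots,\tilde A(\cdot,\xi_r)\big)(dz)\,\mathbb P(d\xi_1)\cdots\mathbb P(d\xi_r).$$
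For Borel sets $\Theta_j$ of positive probability, $T^{(j)}=\mathbb E[1_{\Theta_j}\tilde A]$ is a strongly monotone element of $\mathcal M(U)$. Mollification commutes with expectation. Multilinearity, Lemma 2.2(ii) and dominated convergence therefore give
$$\mathfrak M(\,\cdot\times\Theta_1\times\dots\times\Theta_r)=\mu_{\mathcal D}(T^{(1)},\dots,T^{(r)}).\tag{6}$$
Also $\nabla T^{(j)}(z)=\mathsf K_z(\Theta_j)$ almost everywhere, where
$$\mathsf K_z(d\xi)=\nabla\tilde A(z,\xi)\,\mathbb P(d\xi)+a(z,\xi)a(z,\xi)^T\,\tilde\sigma_z(d\xi).$$

Call a Borel set $E\subset B$ *good* if:

* $\mathbb P(\xi\text{ is singular at }z)=0$ for every $z\in E$;
* $|\mathsf K_z|(\Theta)$ is bounded on $E$;
* the $z$-marginal of $|\mathfrak M|$ is absolutely continuous on $E$, for both choices of $\mathcal D$.

By Fubini's theorem and the Lebesgue decomposition, an increasing sequence of good sets covers almost all of $B$. If $E$ is good, then (6) and Lemma 2.2(iii) show that
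$$\mathfrak M=\mathcal D\big(\mathsf K_z(d\xi_1),\dots,\mathsf K_z(d\xi_r)\big)\,dz$$
on product subsets of $E\times\Theta^r$. Hence this holds on all its Borel subsets.

Let $\mathbf a_{\mathbf k}(z)$ be the list formed from $\xi^{k_1},\dots,\xi^{k_r}$ alone. Split each factor $\mathsf K_z$ into its two summands. The first adds no vector to the list and integrates to $\tilde H(z)$. The second adds the vector $a(z,\xi)$. For distinct indices, Lemma 2.1(i) now gives
$$\mathbb E\int_Eh(z,\mathbf a_{\mathbf k}(z))\,d\mu_{\mathbf k}=\int_E\!\int h(z,\mathbf a)\,\Delta(\tilde H,\mathbf a)\,\hat\sigma_z(d\mathbf a)\,dz\tag{7}$$
when $\mathcal D=\det$. When $\mathcal D=\operatorname{adj}$, the right side has the extra factor $J(\tilde H,\mathbf a)$.

*Step 3: the limit.* A sample whose index is not in $\mathbf k$ is independent of $\mu_{\mathbf k}$. Thus, almost surely, it is nonsingular at $|\mu_{\mathbf k}|$-almost every $z\in E$. Consequently
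$$\mathbf a_N(z)=\mathbf a_{\mathbf k}(z)\quad\text{up to order, for }|\mu_{\mathbf k}|\text{-almost every }z\in E.\tag{8}$$
Formulas (4), (5), (7), (8) and Proposition 2(ii) prove both assertions with $E$ in place of $B$.

Similarly, (4), (5) and (6) with $\Theta_j=\Theta$ give
$$\rho_N(B\setminus E)\to\int_{B\setminus E}\det(H+\gamma I)\,dz.$$
By (2) and the bounds $|\nabla R_N|\le1$ and $|J(\tilde H,\mathbf a)|\le1$, this controls the contribution of $B\setminus E$ to both sides. Letting $E$ increase completes the proof. ∎

### 3.2. Convergence of SAA derivatives

Proposition 3 determines only averages of $\nabla R_N$. Monotonicity confines $\nabla R_N$, up to a small error, to a convex set of which each $J(\tilde H,\mathbf a)$ is an extreme point. This yields strong convergence.

**Proposition 4.** *Suppose that Assumption 3.1 holds, and put $P_N(z)=J(\tilde H(z),\mathbf a_N(z))$. Almost surely,*
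$$\int_{R_N^{-1}(B)}|\nabla R_N(s)-P_N(R_N(s))|_F^2\,ds\to0.$$

*Proof.* Fix $t>1$. Let $W_t(z,\xi)=\operatorname{sym}\nabla\tilde A(z,\xi)$ if this matrix exists and has norm at most $t$, and let $W_t=I$ otherwise. Put
$$\Sigma=\operatorname{sym}\tilde H,\qquad\Sigma_N=\frac1N\sum_kW_t(\cdot,\xi^k),\qquad e_N=|\Sigma_N-\Sigma|_F.$$

Suppose that $z=R_N(s)\in B$ and that $X=\nabla R_N(s)$ exists. For a vector $h$ and small $\varepsilon>0$, the point $z_\varepsilon=R_N(s+\varepsilon h)=z+\varepsilon Xh+o(\varepsilon)$ lies in $B$. Write $s$ and $s+\varepsilon h$ as averages of vectors $s_k\in\tilde A_k(z)$ and $s_k^\varepsilon\in\tilde A_k(z_\varepsilon)$. For each $k$, either differentiability or strong monotonicity gives
$$\langle s_k^\varepsilon-s_k,z_\varepsilon-z\rangle\ge\varepsilon^2\langle Xh,W_t(z,\xi^k)Xh\rangle+o(\varepsilon^2).$$
Averaging over $k$ and letting $\varepsilon\to0$ yields $\langle Xh,\Sigma_NXh\rangle\le\langle Xh,h\rangle$.

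For $P=P_N(z)$, Lemma 2.1(ii) gives $\langle Ph,\Sigma Ph\rangle=\langle Ph,h\rangle$. Expand $\langle(X-P)h,\Sigma(X-P)h\rangle$, use these two relations, and sum over an orthonormal basis of vectors $h$. Since $\Sigma\succeq I$ and $|X|\le1$,
$$|X-P|_F^2\le\langle X-P,\ I-2\Sigma P\rangle+d\,e_N(z).\tag{9}$$
The first term on the right is affine in $X$. Its integral in $s$ is
$$\int_B\langle I-2\Sigma P_N,\,d\Lambda_N\rangle-\int_B\langle I-2\Sigma P_N,\,P_N\rangle\,d\rho_N,$$
which tends to zero by Proposition 3.

For the second term, let $\bar W_t=\mathbb EW_t(\cdot,\xi)$. By (4), $\int_B|\Sigma_N-\bar W_t|_F^2\,d\rho_N$ is the average over $i,j,\mathbf k$ of
$$\int_B\big\langle W_t(z,\xi^i)-\bar W_t(z),\ W_t(z,\xi^j)-\bar W_t(z)\big\rangle\,\mu_{\mathbf k}(dz).$$
If all $d+2$ indices are distinct, this variable is integrable with mean zero. The other terms are negligible as in (5). So the average tends to zero almost surely. Proposition 3 and (2) then give
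$$\limsup_N\int_Be_N\,d\rho_N\le\int_B|\bar W_t-\Sigma|_F\det(H+\gamma I)\,dz.$$
The right side tends to zero as $t\to\infty$, because $I\preceq\bar W_t\uparrow\Sigma$ almost everywhere. ∎

Call $z\in T_N^{-1}(w)$ a *regular solution*, with derivative $J_N(z,w)$, if $z$ has a neighbourhood $O$ such that
$$\emptyset\ne T_N^{-1}(w')\cap O\subset z+J_N(z,w)(w'-w)+o(|w'-w|)\mathbb B$$
for $w'$ near $w$. The regular coderivative of $T_N^{-1}$ at $(w,z)$ is then the linear map $J_N(z,w)^T$, and the limiting coderivative contains it.

We can now state the main result.

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. For every $N$ and almost every $w$, all points of $T_N^{-1}(w)$ are regular solutions. With probability one,*
$$\int\sum_{z\in T_N^{-1}(w)}\psi\big(z,\mathbf a_N(z),J_N(z,w)\big)\,dw\ \longrightarrow\ \int_U\!\int\psi\big(z,\mathbf a,J(H_0(z),\mathbf a)\big)\,\big|\Delta(H_0(z),\mathbf a)\big|\,\hat\sigma_z(d\mathbf a)\,dz\tag{10}$$
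*for every bounded continuous $\psi$ that vanishes for $z$ outside a compact subset of $U$. The integrand on the right is zero where $\Delta=0$.*

*Proof.* By a partition of unity we may work in one ball $B$. Put $Q_N=I-\gamma_NR_N$. The mapping $s\mapsto(R_N(s),Q_N(s))$ is a homeomorphism from $R_N^{-1}(B)$ onto the graph of $T_N$ over $B$, with inverse $s=w+\gamma_Nz$.

By the area formula, for almost every $w$, the mapping $Q_N$ has an invertible derivative at every $s\in Q_N^{-1}(w)$. Near such an $s$, the quantity $|Q_N(s')-w|$ is bounded below by a positive multiple of $|s'-s|$. By Brouwer's theorem, $Q_N$ also maps neighbourhoods of $s$ onto neighbourhoods of $w$. Hence $z=R_N(s)$, if it lies in $B$, is regular, with
$$J_N(z,w)=X(I-\gamma_NX)^{-1},\qquad X=\nabla R_N(s).\tag{11}$$

Define
$$\Psi(z,\mathbf a,X,t)=\psi\big(z,\mathbf a,X(I-tX)^{-1}\big)\,|\det(I-tX)|,$$
with value zero when the determinant vanishes. Since $\psi$ is bounded, $\Psi$ is continuous. By the area formula, the left side of (10) equals
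$$\int_{R_N^{-1}(B)}\Psi\big(R_N,\mathbf a_N(R_N),\nabla R_N,\gamma_N\big)\,ds.$$

By Proposition 3, $\rho_N(B)$ is bounded and lists longer than $d$ carry vanishing mass. On the remaining lists, $\Psi$ is uniformly continuous for $|X|\le1$ and bounded $t$. Proposition 4 therefore shows that the last integral is
$$\int_B\Psi\big(z,\mathbf a_N(z),P_N(z),\gamma\big)\,d\rho_N+o(1).$$
Proposition 3 and Lemma 2.1(ii) identify its limit with the right side of (10).

Apply this to a countable dense family of compactly supported $\psi$, and to a countable dense family depending only on $z$. The first family gives vague convergence and the second excludes loss of mass. Thus one null set serves for all $\psi$. ∎

**Remark.** Where $\det H(z)\ne0$, put
$$\nu_z(d\mathbf a)=\frac{|\Delta(H_0(z),\mathbf a)|}{|\det H(z)|}\,\hat\sigma_z(d\mathbf a).\tag{12}$$
The mass of $\nu_z$ is the limiting mean number of SAA solutions per true solution. By (2) and (3) it is at least one. It exceeds one exactly when $\Delta(H_0(z),\cdot)$ takes both signs on sets of positive $\hat\sigma_z$-measure.

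### 3.3. The monotone case

Suppose that $c=0$ and $\det H\ne0$ on $U$. The fibres of $T$ are convex and discrete, so $T$ is a diffeomorphism onto an open set $\mathcal W$. Denote its inverse by $S$.

Since $\operatorname{sym}H_0\succeq0$, we have $\Delta\ge0$, and $\nu_z$ is a probability measure. If $H_0$ is invertible, then
$$\Delta(H_0,\mathbf a)=\det H_0\cdot\det[a_i^TH_0^{-1}a_j]_{i,j},$$
so $\nu_z$ is the law of a determinantal point process. In all cases, (2) shows that the length $k$ of the list satisfies
$$\int t^k\,d\nu_z=\frac{\det(H_0+tH_s)}{\det H}.\tag{13}$$

Let $\psi(\mathbf a,J)$ be bounded and continuous. Put $\psi_N(w)=\psi(\mathbf a_N(z),J_N(z,w))$ if $T_N^{-1}(w)$ consists of one regular solution $z$, and $\psi_N(w)=0$ otherwise. Define $\psi_\infty$ on $\mathcal W$ by
$$\psi_\infty(T(z))=\int\psi\big(\mathbf a,J(H_0(z),\mathbf a)\big)\,\nu_z(d\mathbf a).$$

**Theorem 3.2.** *Suppose that Assumption 3.1 holds with $c=0$, and that $\det H\ne0$ on $U$.*

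(i) *Almost surely, $\psi_N\to\psi_\infty$ in the weak-star topology of $L^\infty(\mathcal W)$, for every such $\psi$.*

(ii) *Let $\zeta_N$ be independent of the sample and tend to zero in probability. Suppose that $\zeta_N$ has a density $\beta_N$ with*
$$\omega_N(t):=\sup_{|h|\le t/N}\|\beta_N(\cdot+h)-\beta_N\|_{L^1}\to0\quad\text{for every }t.$$
*Then $\mathbb E\psi_N(\cdot+\zeta_N)\to\psi_\infty$ in $L^1_{\rm loc}(\mathcal W)$.*

*Proof.* (i) The fibres of $T_N$ are convex, so a regular solution is the only solution. Let $\chi\in C_c(\mathcal W)$, and choose $\theta\in C_c(U)$ with $0\le\theta\le1$ and $\theta=1$ on $S(\operatorname{supp}\chi)$. Apply (10) to $\chi(T(z))\theta(z)\psi$. Since $T_N\to T$ locally uniformly, we may replace $\chi(T(z))$ by $\chi(w)$.

The case $\psi=1$, $\chi\ge0$ shows that, outside a set of $w\in\operatorname{supp}\chi$ of vanishing measure, a solution exists in $\operatorname{supp}\theta$. It therefore tends to $S(w)$ in measure, and $\theta$ can be dropped. This proves convergence against $C_c(\mathcal W)$, which suffices because the $\psi_N$ are uniformly bounded.

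(ii) Assume $|\psi|\le1$, and let $K\subset T(B)$ be compact. Let $\epsilon_N$ be the sign of $\mathbb E\psi_N(\cdot+\zeta_N)-\psi_\infty$ on $K$, and zero elsewhere. The deterministic function $\chi_N=\mathbb E\epsilon_N(\cdot-\zeta_N)$ satisfies
$$|\chi_N|\le1,\quad\int|\chi_N|\le|K|,\quad\int_{K^c}|\chi_N|\to0,\quad|\chi_N(w)-\chi_N(w')|\le\omega_N(N|w-w'|).$$
By continuity of translations in $L^1$, the $L^1(K)$ distance in question equals
$$\mathbb E\int_K\chi_N(\psi_N-\psi_\infty)\,dw+o(1).\tag{14}$$

Fix $\delta>0$. Choose $\theta\in C_c(B)$ with $0\le\theta\le1$ and $\theta=1$ on $S(K)$. Choose a continuous $\kappa:U\to[-1,1]$ with $\int\theta\,|\psi_\infty\circ T-\kappa|\det H\,dz\le\delta$. Put
$$X_N=\int\chi_N(w)\sum_{z\in T_N^{-1}(w)}\theta(z)\,[\psi_N(w)-\kappa(z)]\,dw.$$
Then $|X_N|\le2|K|$. By the proof of (i), $\mathbb EX_N$ differs from (14) by at most $\delta+o(1)$.

As in the proof of Theorem 3.1, for a large enough good set $E$,
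$$X_N=\int_{R_N^{-1}(E)}\chi_N(Q_N)\,h(R_N,\mathbf a_N(R_N))\,ds+O(\delta)+o(1),$$
where $h$ is bounded and satisfies
$$\int h(z,\mathbf a)\,\Delta(\tilde H,\mathbf a)\,\hat\sigma_z(d\mathbf a)=\theta\,(\psi_\infty\circ T-\kappa)\det H.$$

Let $\tau_N(z)$ be the sum of the $L_k$ over samples singular at $z$. The point $Q_N(s)\in T_N(z)$ lies within $2\tau_N(z)/N$ of $\alpha_N(z)=N^{-1}\sum_k\alpha(z,\xi^k)$. Replacing $\chi_N(Q_N)$ by $\chi_N(\alpha_N)$ thus costs $\lesssim\int_E\omega_N(2\tau_N)\,d\rho_N$.

Expand the main term and this error by (4), and discard repeated indices. In the main term for $\mathbf k$, replace $\alpha_N$ by $\alpha_N^{\mathbf k}=N^{-1}\sum_{j\notin\mathbf k}\alpha(\cdot,\xi^j)$. By (8), the remaining errors have expectation
$$\lesssim\mathbb E\big[\omega_N(2L_1+\dots+2L_d)\,L_1\cdots L_d\big]\to0.$$
Up to $O(\delta)$ and a term tending to zero in probability, $X_N$ therefore equals
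$$X_N'=N^{-d}\sum_{\mathbf k\text{ distinct}}\int_E\chi_N(\alpha_N^{\mathbf k}(z))\,h(z,\mathbf a_{\mathbf k}(z))\,d\mu_{\mathbf k}.$$

The $X_N'$ are uniformly integrable, being dominated by a constant times averages of copies of $L_1\cdots L_d$. The function $\alpha_N^{\mathbf k}$ is independent of the samples in $\mathbf k$, so (7) gives $|\mathbb EX_N'|\le\delta$. Since $\delta$ is arbitrary, (14) tends to zero. ∎

**Remark.** Part (ii) applies to $\zeta_N=t_N\zeta$ whenever $\zeta$ has a density, $t_N\to0$ and $Nt_N\to\infty$.

No added perturbation is needed if $A(z,\xi)=A'(z,\xi')+\xi''$, where $\xi''$ is independent of $\xi'$, centred, square integrable and has a density. In that case apply (ii) to $A'$, with $-\zeta_N$ the sample mean of $\xi''$. The condition on $\omega_N$ holds because $\sqrt N\zeta_N$ converges to a Gaussian vector in total variation (Prokhorov's theorem; see [5]).

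If $\operatorname{sym}H_0\succ0$, Lemma 2.1(i) gives $\int J(H_0,\mathbf a)\,d\nu_z=H^{-1}$. The limit law then has the true derivative as its mean.

### 3.4. Convergence of local minimizers

Let $A=\partial f$, where $f(\cdot,\xi)+\frac12c(\xi)|\cdot|^2$ is convex on $U$. Let $f_N$ be the sample average of $f$, and put
$$\mathfrak m(z)=\int1\{H_0(z)\succ0\text{ on }\mathbf a^\perp\}\,\Delta(H_0(z),\mathbf a)\,\hat\sigma_z(d\mathbf a).$$
Every matrix counts as positive definite on $\{0\}$.

**Theorem 3.3.** *Suppose that $A=\partial f$ satisfies Assumption 3.1. Almost surely, for all $\theta\in C_c(U)$,*
$$\int\ \sum_{z\text{ local minimizer of }f_N-\langle w,\cdot\rangle}\theta(z)\,dw\ \longrightarrow\ \int\theta\,\mathfrak m\,dz.$$
*Moreover, $\mathfrak m(z)>0$ if and only if the true Hessian $H(z)$ is positive definite on $\ker H_s(z)$.*

*Proof.* Take $w$, $z\in B$ and $X$ as in (11). Consider the Moreau envelope
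$$e(x)=\min_{z'\in\bar B}\Big\{f_N(z')-\langle w,z'\rangle+\frac{\gamma_N}2|z'-x|^2\Big\}.$$
The minimum is attained at $R_N(w+\gamma_Nx)$, which is continuous in $x$ and equals $z$ at $x=z$. For $x\in B$, the value $e(x)$ lies between the values of $f_N-\langle w,\cdot\rangle$ at this minimizer and at $x$. So $z$ minimizes one of the two functions locally exactly when it minimizes the other locally.

The envelope is stationary at $z$, with the nonsingular Hessian $\gamma_N(I-\gamma_NX)$, and $X$ is symmetric positive semidefinite. Hence $z$ is a local minimizer exactly when $I-\gamma_NX\succ0$. By (11), $J_N\succeq0$ in that case, and otherwise $J_N$ has an eigenvalue below $-1/\gamma_N$.

The negative eigenvalues of $J(H_0,\mathbf a)$ likewise lie below $-1/\gamma$. Choose a bounded continuous function of the least eigenvalue of $\operatorname{sym}J$ that equals one on $[0,\infty)$ and zero below $-1/(2\gamma)$. Multiplying it by $\theta$ and applying (10) gives the limit.

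For $\hat\sigma_z$-almost every list, $\ker H_s\subset\mathbf a^\perp$. Also $H=H_0$ on $\ker H_s$. This proves that the stated condition is necessary. Conversely, the bases of $\operatorname{range}H_s$ have positive $\hat\sigma_z$-measure, because the support of $\sigma_z$ spans this range. For these lists $\mathbf a^\perp=\ker H_s$, which proves sufficiency. ∎

In particular, suppose that at almost every point of an open region there is a direction of negative curvature in $\ker H_s$. Then the mean number of SAA local minimizers in each compact part of the region tends to zero. Where $H_s$ is nonsingular, their limiting density is positive whatever the true Hessian is.

### 3.5. Convergence of local Pareto solutions

**Assumption 3.2.**

(B1) $F$ satisfies (A1) and (A2) on $\mathbb R^m$. The functions $g$, $\phi$ and $\nabla\phi$ are Borel and integrably bounded on compact sets.

(B2) $\bar z=(\bar y,\bar\lambda)$ is a KKT point of the true variational inequality for some $(\bar u,\bar v)$. Near $\bar y$, $\mathbb EF$ is single-valued and $C^1$, and $\mathbb Eg$ is $C^2$. Strict complementarity holds, and the KKT matrix of the active constraints, given in (15), is nonsingular.

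Inactive constraints remain inactive near this point for large $N$. We delete them and their components of $v$, and write $p$ for the number that remain. With $z=(y,\lambda)$ and $d=m+p$, define
$$A(z,\xi)=\Big(F(y,\xi)+\sum_i\lambda_i\partial g_i(y,\xi),\ -g(y,\xi)\Big).$$
Let $U$ be a small ball about $\bar z$ on which the inequality multipliers are positive. Convexity of the $g_i$ makes $A+cI$ monotone on $U$, so Assumption 3.1 holds. On $U$, the SAA KKT system is $(u,v)\in T_N(z)$.

The last $p$ components of $A$ are locally Lipschitz, so the singular directions lie in $\mathbb R^m\times\{0\}$. We regard them as vectors in $\mathbb R^m$. With $G$ the Jacobian of $\mathbb Eg$,
$$H=\begin{pmatrix}M&G^T\\-G&0\end{pmatrix},\qquad H_0=\begin{pmatrix}M_0&G^T\\-G&0\end{pmatrix},\tag{15}$$
where $M=\nabla\mathbb EF+\sum_i\lambda_i\nabla^2\mathbb Eg_i$ and $M_0=M-\int aa^T\sigma_z(da)$. Shrink $U$ so that $H$ is nonsingular on it.

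Let $Y^*(z)$, $Y(z,\mathbf a)$ and $Y_N(z,w)$ consist of the first $m$ rows of $H^{-1}$, $J(H_0,\mathbf a)$ and $J_N$, respectively. Fix $x\in C$ and define the reduced gradients
$$\eta_j(z,Y)=\nabla_x\mathbb E\phi_j(x,y,\xi)+\nabla b(x)^TY^T\,\nabla_y\mathbb E\phi_j(x,y,\xi).$$
The point $(x,y)$ is *stationary* for (P), with $w_0=T(z)-b(x)$, if $0\in\operatorname{conv}_j\eta_j(z,Y^*(z))$. Put
$$\pi^-(z)=\nu_z\{0\in\operatorname{int}\operatorname{conv}_j\eta_j(z,Y(z,\mathbf a))\},\qquad\pi^+(z)=\nu_z\{0\in\operatorname{conv}_j\eta_j(z,Y(z,\mathbf a))\}.$$

For $0\le\theta\in C_c(U)$, let $\Pi_N(\theta)=\int\sum\theta(z)\,dw_0$. The sum is over those $z\in T_N^{-1}(w_0+b(x))$ for which $(x,y)$ is a local Pareto solution of (SAA-P). Define $\Pi_N^W(\theta)$ in the same way with local weakly Pareto solutions. To avoid questions of measurability, we use the lower integral for $\Pi_N$ and the upper integral for $\Pi_N^W$.

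**Theorem 3.4.** *Suppose that Assumption 3.2 holds. Almost surely, for all such $\theta$,*
$$\int\theta\,\pi^-|\det H|\,dz\le\liminf_N\Pi_N(\theta)\le\limsup_N\Pi_N^W(\theta)\le\int\theta\,\pi^+|\det H|\,dz.$$

*Proof.* Let $z=(y,\lambda)$ be a regular solution for $w=w_0+b(x)$, and write $g_{N,i}$ for the sample averages. The SAA multipliers of $(y,w)$ form a convex set in which $\lambda$ is isolated. So $\lambda$ is the only multiplier.

It follows that no nonzero $\lambda'$ with nonnegative inequality components satisfies $0\in\sum_i\lambda'_i\partial g_{N,i}(y)$, since $\lambda+\lambda'$ would be another multiplier. This is the basic constraint qualification, and it persists near $y$. By [13, Corollary 10.50], nearby solutions of the SAA variational inequality have multipliers. The same qualification bounds these multipliers, and by uniqueness they tend to $\lambda$.

Hence every $x'$ near $x$ has a feasible partner $y'$ near $y$, and every such partner satisfies
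$$y'=y+Y_N\nabla b(x)(x'-x)+o(|x'-x|).$$
The $j$th SAA objective then changes by $\langle\eta_{N,j},x'-x\rangle+o(|x'-x|)$, where $\eta_{N,j}$ is formed from $Y_N$ and the sampled gradients.

If $0\in\operatorname{int}\operatorname{conv}_j\eta_{N,j}$, every small feasible move increases some objective, so $(x,y)$ is a local Pareto solution. If $0\notin\operatorname{conv}_j\eta_{N,j}$, separation gives a common descent direction, so it is not a local weakly Pareto solution.

The sampled gradients converge locally uniformly. By Theorem 3.1, the $\theta$-weighted distributions of $(\eta_{N,j})_j$ therefore converge weakly. The two conditions on the convex hull define an open set and a closed set, and the portmanteau theorem completes the proof. ∎

The lower bound can be positive only if $l>n$. The weak convergence of the reduced gradients, shown in the proof, holds for all $l$ and $n$.

**Theorem 3.5.** *Suppose that $F$ and $g$ satisfy Assumption 3.2. The following are equivalent.*

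(a) *For almost every $z\in U$, $\sigma_z$ is concentrated on the span of the gradients of the active constraints $\mathbb Eg_i$.*

(b) *Almost surely, for all $\theta\in C_c(U)$,*
$$\int\sum_{z\in T_N^{-1}(w)}\theta(z)\min\{1,|Y_N(z,w)-Y^*(z)|\}\,dw\to0.$$

(c) *For all $n$, $l$, $b$, $x$ and all $\phi$ satisfying (B1), almost surely $\Pi_N^W(\theta)\to0$ whenever the support of $\theta$ contains no $z$ at which $(x,y)$ is stationary for (P).*

*Proof.* Let the columns of $Z$ be an orthonormal basis of $\ker G$. The first $m$ columns of $Y^*$ form the matrix $Z(Z^TMZ)^{-1}Z^T$, which has rank $m-p$.

If $\Delta(H_0,\mathbf a)\ne0$, then $a_1,\dots,a_k$ and the rows of $G$ are linearly independent. The corresponding block of $Y(z,\mathbf a)$ has range in $\ker G\cap\mathbf a^\perp$, so its rank is at most $m-p-k$. For $k=0$ that block is $Z(Z^TM_0Z)^{-1}Z^T$.

Suppose that the condition in (a) holds at $z$. Then $\nu_z$ charges only the empty list, and $Z^TM_0=Z^TM$. Both $Y$ and $Y^*$ are the solution operator of $Z^TM\dot y=Z^T\dot u$, $-G\dot y=\dot v$, so they agree. Thus (a) implies (b) by Theorem 3.1, and (a) implies (c) by Theorem 3.4.

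If the condition fails at $z$, then $Z^TM_0Z\ne Z^TMZ$. Together with the rank bound, this gives $Y(z,\mathbf a)\ne Y^*(z)$ for $\nu_z$-almost every list. Since $\nu_z$ has mass at least one, Theorem 3.1 shows that (b) fails whenever (a) fails.

Finally, suppose that (a) fails. By countability there are rational $e\in\mathbb R^d$, $h\in\mathbb R^m$ and $t\in\mathbb R$ such that
$$h^TY^*(z)e+t<0\quad\text{and}\quad\nu_z\{h^TY(z,\mathbf a)e+t>0\}>0$$
on a set of $z$ of positive measure. Take $n=1$, $b(x)=xe$ and $\phi=(-x,\ h^Ty+tx)$. The open set where $h^TY^*e+t<0$ contains no stationary point, while $\pi^->0$ on a part of it of positive measure. Theorem 3.4 shows that (c) fails. ∎

**Remark.** For the differentiable integrands of [12], $\sigma_z=0$ and (a) holds. If there are no active constraints, (a) says exactly that $F(\cdot,\xi)\in W^{1,1}_{\rm loc}(U)$ almost surely. Thus, for consistency in the averaged sense, continuous differentiability of the integrand is unnecessary. Example 1 shows that continuity is insufficient.

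## 4. Examples

**Example 1.** Let $\xi$ be uniform on $[-1,2]$. Let $\kappa$ be the distribution function, with its jumps filled in, of a probability measure on $[0,1]$ whose singular part has mass $\beta$. Consider
$$\min\ (-x,\ x-4y)\quad\text{s.t.}\quad w_0+x\in\mathbb E[y+3\kappa(y-\xi)]$$
in the region $0<y<1$. Here $H=2$, so both true reduced gradients equal $-1$ and no point is stationary.

We have $H_0=2-\beta$ and $H_s=\beta$. The limiting SAA derivative is $0$ with probability $\beta/2$ and $1/(2-\beta)$ otherwise. In the first case the reduced gradients are $-1$ and $1$, and in the second both are negative. Hence $\pi^\pm=\beta/2$.

Changing $w_0$ only translates $x$. So, asymptotically, a fraction $\beta/2$ of the decisions in this region are local Pareto solutions of the SAA problem. The fraction is one half both for a step function and for the Cantor function.

**Example 2.** Let $F(y)=y$ and $g(y,\xi)=\sqrt{\pi/2}\,|\langle\xi,y\rangle|$, with $\xi$ standard Gaussian in $\mathbb R^m$. For $v=-t<0$, the true variational inequality projects $u$ onto the ball of radius $t$. If $|u|>t$, its derivative in $u$ is $t/|u|$ times the orthogonal projector onto $u^\perp$.

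Here $\lambda=|u|-t$, $M_0=I$, and $M-M_0$ is $\lambda/t$ times that projector. By (13), the length of the list is binomial with parameters $m-1$ and $1-t/|u|$. The limiting derivative of the SAA projection is therefore an orthogonal projector onto a subspace of $u^\perp$ whose dimension has the law $\operatorname{Bin}(m-1,t/|u|)$. By rotational invariance, the subspace is uniformly distributed given its dimension.

**Example 3.** Let $\xi$ be uniform on $[0,1]$, let $a=(a_1,a_2)$ be a unit vector, and let $0<\beta<1$. On the strip $0<\langle a,z\rangle<1$ consider
$$f(z,\xi)=\tfrac12(z_1^2-z_2^2)+\beta\max\{\langle a,z\rangle-\xi,0\}.$$
Then $H_0=\operatorname{diag}(1,-1)$ and $H_s=\beta aa^T$. Put $\delta=a_2^2-a_1^2$. The empty list has $\Delta=-1$ and the list $(a)$ has $\Delta=\delta$. Thus $\det H=\beta\delta-1<0$, and every true critical point is a nondegenerate saddle.

If $\delta\le0$, the limiting mean number of SAA critical points per saddle is one, and that of local minimizers is zero. If $\delta>0$, Theorems 3.1 and 3.3 give the mean numbers
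$$\frac{1+\beta\delta}{1-\beta\delta}\quad\text{and}\quad\frac{\beta\delta}{1-\beta\delta},$$
respectively. The orientation of the kinks alone decides whether spurious local minimizers persist.
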